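\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Imp}{\Rightarrow}
\newcommand{\bs}{\backslash}
\newcommand{\mc}{\mathcal}
\newcommand{\mf}{\mathfrak}
\newcommand{\DFNL}{\mathsf{DFNL}}
\newcommand{\BDFNL}{\mathsf{BDFNL}}
\newcommand{\BFNL}{\mathsf{BFNL}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Lmax}{\mathbf{L}_{\max}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{The Emptiness Problem for Distributive and Boolean Nonassociative Lambek Grammars is 2EXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Emptiness Problem for Nonassociative Lambek Grammars}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lin and Ma gave PSPACE lower bounds for Boolean Nonassociative Lambek Calculus with empty antecedents ($\BFNL^*$), for several of its variants, and for Distributive Full Nonassociative Lambek Calculus ($\DFNL$) with assumptions. We study these calculi when the antecedent is not given but has to be assembled from a lexicon. This is the emptiness problem for the categorial grammars based on them. We prove that it is 2EXPTIME-complete for each of the calculi, with or without finitely many assumptions. The lower bound needs only one letter with one type, built from $\bs$, $\wedge$ and $\vee$. In the worst case, a grammar of size $N$ has a smallest equivalent context-free grammar of size $2^{2^{\Theta(N)}}$ and a shortest word of length $2^{2^{2^{\Theta(N)}}}$. For $\DFNL$, the problem remains 2EXPTIME-complete without $\wedge$ and becomes EXPTIME-complete without $\vee$.
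\end{abstract}

\section{Introduction and Preliminaries}

Nonassociative Lambek Calculus $\mathsf{NL}$ \cite{Lam} is decidable in polynomial time, even with finitely many assumptions, and its grammars can be turned into context-free grammars in polynomial time \cite{Bus05}. Adding distributive $\wedge,\vee$ gives $\DFNL$, and adding Boolean negation as well gives $\BFNL$. Buszkowski and Farulewski \cite{BF,Bus11} proved that grammars based on these two systems, with assumptions, still generate context-free languages; see \cite{Lin} for a modal extension. Their emptiness problem is therefore decidable. In the associative calculus, by contrast, additives lead beyond context-free languages \cite{Kan,KO}. Lin and Ma \cite{LM} gave PSPACE lower bounds for provability in $\BFNL^*$ and its variants, and for the consequence relation of $\DFNL$. The consequence relations of bounded $\DFNL$ and of $\BFNL$ were later shown to be EXPTIME-complete \cite{SvA,Pla}.

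So for a given sequent of $\DFNL$ or $\BFNL$, the lower bounds cannot be raised beyond EXPTIME. We determine how far they rise when only the formulae allowed in the antecedent are given. The resulting emptiness problem is 2EXPTIME-complete for all calculi of \cite{LM}, and its hardness requires neither negation nor assumptions. We also show that context-freeness has a doubly exponential price. The nonterminals in the construction of \cite{BF} are lattice or Boolean combinations of subformulae, of which there are doubly exponentially many up to equivalence. We prove that no translation avoids this blow-up, even over a one-letter alphabet.

The lower bounds are our main contribution. To our knowledge, neither the complexity of emptiness nor the optimal size of the translation was known for these calculi. The closest analogue we know is in description logic, where conservativity of $\mc{ALC}$ ontologies is 2EXPTIME-complete with triply exponential witnesses \cite{GLW}. That result concerns global axioms in a Boolean language.

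The rest of this section recalls the calculi, their grammars and their models. Section~2 proves the lower bounds, and Section~3 the matching upper bounds. Section~4 treats the fragments with one additive connective.

Formulae of $\DFNL$ are built from variables by $\cdot,\bs,/,\wedge,\vee$. A \emph{lattice term} is built from variables by $\wedge,\vee$ only. Formula trees are built from formulae by a binary operation $\circ$. The axioms are $A\Imp A$ and $A\wedge(B\vee C)\Imp(A\wedge B)\vee(A\wedge C)$. The rules are the following, together with the mirror images $(/\mathrm L)$, $(/\mathrm R)$ of the first two.
\begin{gather*}
(\bs\mathrm L)\ \frac{\Delta\Imp A\quad\Gamma[B]\Imp C}{\Gamma[\Delta\circ(A\bs B)]\Imp C}\qquad
(\bs\mathrm R)\ \frac{A\circ\Gamma\Imp B}{\Gamma\Imp A\bs B}\\
(\cdot\mathrm L)\ \frac{\Gamma[A\circ B]\Imp C}{\Gamma[A\cdot B]\Imp C}\quad
(\cdot\mathrm R)\ \frac{\Gamma\Imp A\quad\Delta\Imp B}{\Gamma\circ\Delta\Imp A\cdot B}\quad
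(\mathrm{Cut})\ \frac{\Delta\Imp A\quad\Gamma[A]\Imp B}{\Gamma[\Delta]\Imp B}\\
(\wedge\mathrm L)\ \frac{\Gamma[A_i]\Imp B}{\Gamma[A_1\wedge A_2]\Imp B}\qquad
(\wedge\mathrm R)\ \frac{\Gamma\Imp A\quad\Gamma\Imp B}{\Gamma\Imp A\wedge B}\\
(\vee\mathrm L)\ \frac{\Gamma[A_1]\Imp B\quad\Gamma[A_2]\Imp B}{\Gamma[A_1\vee A_2]\Imp B}\qquad
(\vee\mathrm R)\ \frac{\Gamma\Imp A_i}{\Gamma\Imp A_1\vee A_2}
\end{gather*}
$\BDFNL$ adds the axioms $\Gamma[\bot]\Imp A$ and $\Gamma\Imp\top$. $\BFNL$ further adds $A\wedge\neg A\Imp\bot$ and $\top\Imp A\vee\neg A$. Each of the three systems may be given the exchange rule, which swaps the arguments of any $\circ$. Each may also be \emph{starred}, which admits an empty tree $\Lambda$ with $\Lambda\circ\Gamma=\Gamma\circ\Lambda=\Gamma$.

The starred Boolean systems have two more optional extensions. The first is a constant $1$, with the axiom $\Imp 1$ and rules replacing a subtree $\Delta$ of the antecedent by $1\circ\Delta$ or $\Delta\circ1$. The second is a pair of modalities with a unary tree operation $\langle-\rangle$, where $\langle\Lambda\rangle$ is distinct from $\Lambda$:
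\[
\frac{\Gamma[\langle A\rangle]\Imp B}{\Gamma[\Diamond A]\Imp B}\qquad
\frac{\Gamma\Imp A}{\langle\Gamma\rangle\Imp\Diamond A}\qquad
\frac{\Gamma[A]\Imp B}{\Gamma[\langle\Box^\downarrow A\rangle]\Imp B}\qquad
\frac{\langle\Gamma\rangle\Imp A}{\Gamma\Imp\Box^\downarrow A}.
\]
Here $\Diamond$ obeys the axioms of one of $\mathsf{K,T,K4,S4,S5}$. Let $\mc C$ be the set of all these calculi. It contains every Lambek calculus whose complexity is studied in \cite{LM}. Its weakest member is $\DFNL$. Its strongest member, which we call $\Lmax$, is $\BFNL^*$ with exchange, $1$ and $\mathsf{S5}$.

A \emph{grammar} $G=(\Sigma,I,S,\Phi)$ consists of a finite alphabet $\Sigma$, a finite set $I(\sigma)$ of formulae (\emph{types}) for each $\sigma\in\Sigma$, a formula $S$, and a finite set $\Phi$ of assumptions of the form $A\Imp B$. Assumptions are not closed under substitution. Over a calculus $\LL$, the grammar accepts a nonempty word $\sigma_1\dots\sigma_n$ if $\Phi\vdash_\LL\Gamma\Imp S$ for some $\Lambda$-free tree $\Gamma$ whose leaves are, in order, $A_1\in I(\sigma_1),\dots,A_n\in I(\sigma_n)$. In the modal case $\Gamma$ may contain brackets $\langle-\rangle$. The \emph{emptiness problem in $\LL$} asks whether a given grammar accepts no word. The \emph{size} of a categorial or context-free grammar is the number of symbol occurrences in it, a variable counting as one symbol.

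An \emph{$\LL$-model} is a tuple $(W,\le,R,E,Q,V)$, with $W$ possibly empty, satisfying the following conditions.
\begin{itemize}
\item[(M1)] $\le$ is a partial order on $W$, and is the identity if $\LL$ is Boolean. The sets $E$ and $V(p)$ are upward closed.
\item[(M2)] The relation $R(z,x,y)$ is preserved by increasing $z$ and decreasing $x,y$. It is symmetric in $x,y$ if $\LL$ has exchange.
\item[(M3)] If $\LL$ is starred, then $x\le z$ iff $R(z,e,x)$ for some $e\in E$, iff $R(z,x,e)$ for some $e\in E$. Otherwise $E=\emptyset$.
\item[(M4)] $Q$ is a binary relation. It is reflexive for $\mathsf T$, transitive for $\mathsf{K4}$, a preorder for $\mathsf{S4}$, an equivalence for $\mathsf{S5}$, and empty if $\LL$ has no modalities.
\end{itemize}
The truth sets $\sem A$ are given by $\sem p=V(p)$, $\sem1=E$, the set operations for $\wedge,\vee,\neg,\top,\bot$, and
\begin{align*}
X\cdot Y&=\{z\mid \exists x\in X\,\exists y\in Y\ R(z,x,y)\},&
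\Diamond X&=\{z\mid\exists x\in X\ Q(z,x)\},\\
X\bs Y&=\{y\mid X\cdot\{y\}\subseteq Y\},&
\Box^\downarrow X&=\{x\mid\Diamond\{x\}\subseteq X\},
\end{align*}
and symmetrically for $/$. In trees, $\circ$, $\langle-\rangle$ and $\Lambda$ are read as $\cdot$, $\Diamond$ and $E$. A sequent $\Gamma\Imp A$ is \emph{true} if $\sem\Gamma\subseteq\sem A$.

\begin{lem}\label{lem:compl}
Let $\LL\in\mc C$. Every sequent derivable from $\Phi$ in $\LL$ is true in all $\LL$-models of $\Phi$. There is an $\LL$-model of $\Phi$ in which every true $\Lambda$-free sequent is derivable from $\Phi$.
\end{lem}
\begin{proof}
This is the standard soundness and canonical model theorem; see \cite[Ch.~11]{Res} and \cite{BRV}. The states are the prime filters of the Lindenbaum algebra, ordered by inclusion. If $\LL$ lacks $\top,\bot$, the empty and the full filter count as prime. One puts $R(z,x,y)$ iff $x\cdot y\subseteq z$, and $Q(z,x)$ iff $\Diamond x\subseteq z$.

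We check (M3), since a starred calculus need not contain $1$. Let $E$ consist of the prime filters containing the filter $f=\{B\mid\Phi\vdash_\LL\ \Imp B\}$. If $R(z,e,x)$ and $e\in E$, then $x\subseteq z$, because every $A/A$ is in $f$. If $x\subseteq z$, then $f\cdot x\subseteq z$, because $A\Imp B\cdot A$ is derivable for $B\in f$. The prime filter theorem then extends $f$ to a prime filter $e$ disjoint from the ideal $\{B\mid\exists A\in x\ (B\cdot A\notin z)\}$, and $R(z,e,x)$ holds. Right units are symmetric. \qed
\end{proof}

\section{2EXPTIME-hard Emptiness Problem in $\DFNL$}

We first describe the accepting computations of an alternating machine as the trees \emph{rejected} by a succinct tree automaton. We then translate the automaton into a single type. The first step adapts the classical method of guessing an error in a computation \cite{MS,Sei}. We give it in full because we need a linear size bound.

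An \emph{$r$-tree} is either a leaf, labelled $0$, or has the form $a(t_0,t_1)$ with a label $1\le a\le r$ and $r$-trees $t_0,t_1$. An \emph{automaton} $\mc A$ consists of Boolean formulae
\[
\delta_0(\bar z),\qquad \delta_a(\bar x,\bar y,\bar z)\quad(1\le a\le r),\qquad \varphi(\bar z),
\]
built from literals by $\wedge,\vee$, where $\bar x,\bar y,\bar z$ are $m$-tuples of variables. Its size is $m$ plus the total length of these formulae.

A \emph{marking} $\rho$ of an $r$-tree assigns a vector in $\{0,1\}^m$ to each node. A leaf $v$ is \emph{faulty} if $\delta_0(\rho(v))$ is false. An inner node $v$ with label $a$ and children $v_0,v_1$ is \emph{faulty} if $\delta_a(\rho(v_0),\rho(v_1),\rho(v))$ is false. The marking is \emph{accepting} if no node is faulty and the vector at the root satisfies $\varphi$. A tree is \emph{rejected} if it has no accepting marking.

We use alternating one-tape machines in the following form. At each step Eve chooses a bit $b$, then Adam chooses a bit $d$. These bits, the state and the scanned symbol determine the move. The head never passes the end markers $\triangleright,\triangleleft$. The machine accepts if Eve can force it into the accepting state. By \cite{CKS}, such machines recognize exactly EXPTIME in polynomial space, and exactly 2EXPTIME in space $2^{\mathrm{poly}}$.

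Fix a machine $M$, an input $w$ and $n\ge3$ with $|w|\le2^n-4$. Give $M$ exactly $2^n-4$ cells between its end markers. Write a configuration as a word $\#\,\triangleright\cdots\triangleleft$ of length $2^n-1$, with the state attached to the scanned symbol. Let $\Omega$ be the alphabet of these words. Let $u_0\dots u_{2^n-1}$ be the initial configuration followed by $\#$.

Identify $\Omega\times\{0,1\}$ with $\{1,\dots,r\}$. A path from the root of an $r$-tree to a leaf determines a word $c_0\dots c_{\ell-1}$ with $c_j=(\omega_j,b_j,d_j)$. Here $(\omega_j,b_j)$ is the label of the inner node at depth $j$, and $d_j$ is the direction taken there. We want the $\omega_j$ to spell successive configurations, with the bits $b_j,d_j$ at the head position giving the players' choices. The next content of a cell is then a function $f$, depending only on $M$, of the letters $c_j$ at that cell and its two neighbours. In particular $f$ returns $\#$ when the middle symbol is $\#$. Call a tree \emph{correct} if every path satisfies:
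\begin{itemize}
\item[(P1)] $\omega_j=u_j$ for $j<\min(\ell,2^n)$;
\item[(P2)] $\omega_{j+2^n}=f(c_j,c_{j+1},c_{j+2})$ whenever $j+2^n<\ell$;
\item[(P3)] $\ell\ge1$ and $\omega_{\ell-1}$ carries the accepting state.
\end{itemize}

\begin{lem}\label{lem:correct}
A correct tree exists iff $M$ accepts $w$ on this tape. If no play reaches the accepting state in fewer than $\tau$ steps, then every correct tree has at least $2^\tau$ leaves.
\end{lem}
\begin{proof}
By induction on positions, (P1) and (P2) say that the $\omega_j$ form a prefix of the sequence of configurations in the play given by the bits at the head positions.

A correct tree gives Eve a strategy. She descends in direction $0$ at nodes without the head. At a node with the head she plays its bit $b$ and descends in Adam's direction $d$. She wins by (P3). Conversely, given a winning strategy, label the nodes from the top. Take $\omega$ from (P1) or (P2), and take $b$ from the strategy at head positions and as $0$ elsewhere. End each path after its first accepting symbol. The tree is finite by K\"onig's lemma, and it is correct.

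Under the last hypothesis all paths of a correct tree have length at least $\tau$, and every inner node has two children. \qed
\end{proof}

\begin{lem}\label{lem:aut}
For fixed $M$, one can construct in time polynomial in $n+|w|$ an automaton of size $O(n(|w|+1))$ which rejects exactly the correct trees.
\end{lem}
\begin{proof}
A vector encodes a counter $\kappa<2^n$ and a control $q$. The control is one of $\mathsf{idle},\mathsf{stop},\mathsf{init},\mathsf{seek}$, or a word of one to three letters from $\Omega\times\{0,1\}^2$. Thus $m=n+O(1)$.

At the root we require that $q\in\{\mathsf{stop},\mathsf{seek}\}$, or that $q=\mathsf{init}$ and $\kappa=0$. At a leaf we require $q\in\{\mathsf{idle},\mathsf{stop}\}$. At an inner node with label $(\omega,b)$, both children must have counter $\kappa+1\bmod2^n$, and one of the following must hold.
\begin{itemize}
\item[(1)] Both children are idle and $q=\mathsf{idle}$.
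\item[(2)] Both children are idle, $q=\mathsf{init}$ and $\omega\ne u_\kappa$.
\item[(3)] Both children are idle, $q$ is a word of length three, $\kappa=0$ and $\omega\ne f(q)$.
\item[(4)] For some $d$, child $1-d$ is idle and child $d$ has control $q'$, where, with $c=(\omega,b,d)$, the pair $(q,q')$ is one of
\[
\begin{array}{l@{\qquad}l}
(\mathsf{init},\mathsf{init})\text{ if }\kappa<2^n-1,&(\mathsf{seek},c)\text{ if }\kappa=0,\\
(\mathsf{seek},\mathsf{seek}),&(q,qc)\text{ if $q$ has length $1$ or $2$},\\
(\mathsf{seek},\mathsf{stop})\text{ if $\omega$ is not accepting},&(q,q)\text{ if $q$ has length $3$, }\kappa\ne0.
\end{array}
\]
\end{itemize}
In an accepting marking the non-idle nodes form a chain starting at the root. If the chain ends at a leaf, that leaf has control $\mathsf{stop}$, and (P3) fails. If it ends by (2), the counter equals the depth, and (P1) fails. If it ends by (3), the recording began exactly $2^n$ levels higher, and (P2) fails. Conversely, each failure gives such a marking. For a failure of (P2) at $j$, start the counter at $-j\bmod2^n$.

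The conditions are fixed Boolean combinations of tests on the controls and the tests $\kappa=0$, $\kappa=2^n-1$, $u_\kappa=\omega$ and $\kappa'=\kappa+1\bmod 2^n$. The first three have size $O(n(|w|+1))$, since all but $|w|+4$ of the $u_j$ are blank. The last has size $O(n)$: bit $0$ changes, and bit $i+1$ changes iff bit $i$ changes from $1$ to $0$. \qed
\end{proof}

Now we translate an automaton $\mc A$ into $\DFNL$. We use variables $o,s$, variables $k_a,l_a$ for $0\le a\le r$, and two variables $\xi^0,\xi^1$ for each $\xi$ among $\bar x,\bar y,\bar z$. For a Boolean formula $\theta$, obtain the lattice term $\theta^\sim$ by interchanging $\wedge$ and $\vee$ and replacing the literals $\xi$ and $\neg\xi$ by $\xi^0$ and $\xi^1$, respectively. When $\xi^b$ is read as ``$\xi$ has value $b$'', the term $\theta^\sim$ says that $\theta$ is false. Put
\begin{align*}
U_a&=o\wedge l_a\wedge\bigwedge_{i=1}^m(z_i^0\vee z_i^1),&
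F&=s\vee\bigvee_{a=0}^r(l_a\wedge\delta_a^\sim),\\
[X,Y,Z]_a&=X\bs(Y\bs(k_a\bs Z)),&
S&=F\vee\varphi^\sim.
\end{align*}
Let $A$ be the conjunction of the following formulae, for $1\le a\le r$, $1\le i\le m$ and $b\in\{0,1\}$:
\begin{itemize}
\item[(A1)] $k_0$ and $k_{a-1}\bs k_a$;
\item[(A2)] $k_0\bs(k_1\bs U_0)$ and $[o,o,U_a]_a$;
\item[(A3)] $[z_i^b,o,x_i^b]_a$ and $[o,z_i^b,y_i^b]_a$;
\item[(A4)] $[F,o,s]_a$ and $[o,F,s]_a$.
\end{itemize}
The grammar $G_{\mc A}$ has one letter, whose only type is $A$. Its designated formula is $S$, and it has no assumptions. For fixed $r$ its size is linear in that of $\mc A$.

Since all leaves carry the same type, an $r$-tree has to be encoded in the bracketing alone. Define \emph{combs} $K_a$ and \emph{codes} $\code t$ by
\begin{align*}
K_0&=A,& K_a&=K_{a-1}\circ A,\\
\code0&=K_1\circ K_1,&\code{a(t_0,t_1)}&=K_a\circ(\code{t_1}\circ(\code{t_0}\circ A)).
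\end{align*}
For a marking $\rho$ of $t$, let $\pi(t,\rho)$ be the set consisting of
\begin{itemize}
\item $o$ and $l_a$, where $a$ is the label of the root;
\item the variables $z_i^b$ describing the vector at the root;
\item if $a\ge1$, the $x_i^b$ and $y_i^b$ describing the vectors at its children $0$ and $1$;
\item $s$, if some node other than the root is faulty.
\end{itemize}
When exactly these variables are true, $F$ is true iff some node is faulty, and $S$ is true iff $\rho$ is not accepting.

\begin{lem}\label{lem:derive}
If $\mc A$ rejects $t$, then $\vdash_\DFNL\code t\Imp S$.
\end{lem}
\begin{proof}
A lattice term which is true under a set $\pi$ of variables is derivable from $\bigwedge\pi$. So it suffices to derive, for every $t$,
\[
\code t\Imp\bigvee_\rho\bigwedge\pi(t,\rho),
\]
where $\rho$ ranges over all markings of $t$. We use induction on $t$. By (A1), $K_a\Imp k_a$ is derivable. Hence (A2) gives $\code0\Imp U_0$, and distribution settles the case of a leaf.

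Let $t=a(t_0,t_1)$. By the inductive hypothesis, (Cut) and $(\vee\mathrm L)$, it suffices to derive the disjunction from each tree
\[
\Delta=K_a\circ\Bigl(\bigwedge\pi(t_1,\rho_1)\circ\Bigl(\bigwedge\pi(t_0,\rho_0)\circ A\Bigr)\Bigr),
\]
where $\rho_0,\rho_1$ are markings of $t_0,t_1$. By (A2), $\Delta$ derives $U_a$. By (A3), it derives the $x_i^b$ and $y_i^b$ describing the roots of $t_0$ and $t_1$. By (A4), it derives $s$ if $\rho_0$ or $\rho_1$ has a faulty node. Apply $(\wedge\mathrm R)$ and distribute over the disjunctions in $U_a$. The result is the disjunction of the $\bigwedge\pi(t,\rho)$ over the $2^m$ markings $\rho$ that extend $\rho_0$ and $\rho_1$. \qed
\end{proof}

For the converse we use the antecedent itself as a countermodel. Let $\Gamma$ be a $\Lambda$-free tree without brackets. The frame $\mf F(\Gamma)$ consists of the nodes of $\Gamma$ and a new state $e$. The relations $\le$ and $Q$ are the identity, and $E=\{e\}$. The relation $R$ contains $(z,x,y)$ when $x,y$ are the two children of $z$ in either order. It also contains $(x,e,x)$ and $(x,x,e)$ for all states $x$. Every valuation on $\mf F(\Gamma)$ gives an $\Lmax$-model.

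\begin{lem}\label{lem:sound}
Let $\Gamma$ be a $\Lambda$-free tree all of whose leaves are $A$. If $\vdash_{\Lmax}\Gamma\Imp S$, then, up to exchange and erasing brackets, $\Gamma$ is the code of a tree rejected by $\mc A$.
\end{lem}
\begin{proof}
Brackets have no effect when $Q$ is the identity, so we erase them and work in $\mf F(\Gamma)$. Subtrees are compared up to exchange.

First, a code can be read in only one way. A comb is a leaf or has a leaf as a child, while neither holds for a code or for $\code{t_1}\circ(\code{t_0}\circ A)$. Thus both children of $\code0$ are combs, and exactly one child of any other code is a comb. That child determines $a$. Finally, $\code{t_0}\circ A$ is distinguished from $\code{t_1}$ by having a leaf as a child.

Call a node \emph{main} if its subtree is a code. Assign arbitrary vectors to the main nodes. Each main node then determines a marked tree $(t,\rho)$, and we make the variables in $\pi(t,\rho)$ true at it. Make $k_a$ true at the roots of the subtrees $K_a$. No other variable is true anywhere.

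We claim that every leaf satisfies $A$. Each argument of a division in $A$ is a lattice term, so it is false at $e$. Hence only siblings in $\Gamma$ matter. The formulae (A1) hold by the definition of combs. The first formula of (A2) holds because $K_1\circ K_1$ is a main node with label $0$.

Consider a conjunct $[X,Y,Z]_a$ at a leaf. Suppose that the leaf's sibling $v_0$ satisfies $X$, its parent's sibling $v_1$ satisfies $Y$, and its grandparent's sibling satisfies $k_a$. The variables of $X$ and $Y$ hold only at main nodes, so $v_0,v_1$ are the roots of codes $\code{t_0},\code{t_1}$. The leaf's great-grandparent is therefore the root of $\code{a(t_0,t_1)}$. It satisfies $Z$ by the definition of $\pi$. This proves the claim.

It follows that the root is in $\sem\Gamma$, so it satisfies $S$ by Lemma~\ref{lem:compl}. The variables of $S$ hold only at main nodes, so $\Gamma$ is a code $\code t$. Since $S$ holds at the root, the chosen marking of $t$ is not accepting. The marking was arbitrary, so $t$ is rejected. \qed
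\end{proof}

We can now state the lower bounds. They apply to every calculus whose derivable sequents include those of $\DFNL$ and are among those of $\Lmax$, and in particular to all of $\mc C$.

\begin{thm}\label{thm:lower}
Let $\DFNL\subseteq\LL\subseteq\Lmax$. Consider grammars without assumptions that have one letter with one type and use only $\bs,\wedge,\vee$, with divisions nested at most three deep.
\begin{itemize}
\item[(1)] The emptiness problem in $\LL$ is 2EXPTIME-hard for these grammars.
\item[(2)] There are such grammars $G_n$ of size $O(n)$ whose language is nonempty and contains no word shorter than $2^{2^{2^n}}$.
\item[(3)] Every context-free grammar equivalent to $G_n$ has size at least $2^{2^n}$.
\end{itemize}
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:derive} and \ref{lem:sound}, $G_{\mc A}$ accepts a word over $\LL$ iff $\mc A$ rejects a tree. Moreover, the length of an accepted word is at least the number of leaves of some rejected tree.

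(1) Take an alternating exponential-space machine for a language in 2EXPTIME. Apply Lemmas~\ref{lem:correct} and \ref{lem:aut} with $n$ polynomial in $|w|$. This reduces the language to nonemptiness in polynomial time, and 2EXPTIME is closed under complement.

(2) Let $M$ ignore the players' bits, run through all values of a binary counter filling its tape, and then accept. Apply the two lemmas with empty $w$ and with $n+4$ in place of $n$. The machine makes at least $2^{2^n}$ steps.

(3) A context-free grammar of size $g$ with nonempty language generates a word of length at most $2^g$. Indeed, list the productive nonterminals so that each has a rule using only terminals and earlier nonterminals. If the right sides of these rules have lengths $\ell_i$, the words they generate have length at most $\prod_i\max(1,\ell_i)\le2^g$. Now use (2). \qed
\end{proof}

\begin{remark}
The map $(.)^\sim$ and the variables $o,s$ are modelled on the elimination of $\neg,\top,\bot$ in \cite[Sect.~3]{LM}. The state $e$ is adjoined as in \cite[Sect.~4]{LM}. In that paper the new variables are governed by assumptions. Here the lexical type does this work: it constrains only nodes at distance at most three, but there is a copy of it near every node of a code.
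\end{remark}

\section{2EXPTIME-complete Emptiness Problem with Assumptions}

We now show that Theorem~\ref{thm:lower} is optimal throughout $\mc C$, even for arbitrary grammars with assumptions. For $\DFNL$ and $\BFNL$ the bound on the size of the context-free grammar is implicit in \cite{BF}. We use filtration, which treats all the variants at once and also bounds the running time.

Fix $\LL\in\mc C$ and a grammar $G=(\Sigma,I,S,\Phi)$ of size $N$. Let $T$ be the set of subformulae occurring in $G$, so that $|T|\le N$. Let $\bullet$ be a new symbol. For a state $u$ of an $\LL$-model, let $\bar u$ consist of the formulae of $T$ true at $u$, together with $\bullet$ if $u\in E$.

A \emph{$T$-model} is an $\LL$-model of $\Phi$ whose states are subsets of $T\cup\{\bullet\}$, such that $\bar x=x$ for all states $x$ and $V(p)=\{x\mid p\in x\}$ for all $p$. Its order is required to be the identity if $\LL$ is Boolean, and inclusion otherwise.

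\begin{lem}\label{lem:filt}
One can compute in time $2^{2^{O(N)}}$ a $T$-model with the following property. For every $\Lambda$-free tree $\Gamma$ with leaves in $T$ and every $C\in T$, the sequent $\Gamma\Imp C$ is true in the model iff $\Phi\vdash_\LL\Gamma\Imp C$.
\end{lem}
\begin{proof}
Let $\mf M=(W,\le,R,E,Q,V)$ be the disjoint union of the model from Lemma~\ref{lem:compl} and all $T$-models. It is an $\LL$-model of $\Phi$. Define $\mf M'$ on $W'=\{\bar u\mid u\in W\}$, with the order and valuation prescribed for $T$-models and with $E'=\{x\mid\bullet\in x\}$. Put
\[
R'(z,x,y)\quad\text{iff}\quad \bar w\le z,\ x\le\bar u,\ y\le\bar v\ \text{ for some }(w,u,v)\in R.
\]
Let $Q'$ be the image of $Q$, or the transitive closure of that image for $\mathsf{K4}$, $\mathsf{S4}$ and $\mathsf{S5}$.

The map $u\mapsto\bar u$ is monotone, and (M1), (M2), (M4) are immediate. For (M3), suppose $\bar v\le z$. Choose $e\in E$ with $R(v,e,v)$; then $R'(z,\bar e,\bar v)$. Conversely, suppose that $(w,u,v)$ witnesses $R'(z,x,y)$ and that $x\in E'$. Then $u\in E$, so $v\le w$ and $y\le\bar v\le\bar w\le z$. Right units are symmetric.

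By induction on $C\in T$, the formula $C$ is true at $x\in W'$ iff $C\in x$. Variables, constants and Boolean connectives are immediate. Witnesses in $\mf M$ for a true product or diamond, or for a false division or $\Box^\downarrow$, map to witnesses in $\mf M'$. For the other directions, let $(w,u,v)$ witness $R'(z,x,y)$. If $A\in x$, $B\in y$ and $A\cdot B\in T$, then $A\cdot B$ holds at $w$ and so belongs to $z$. If $A\in x$ and $A\bs B\in y$, then $B$ holds at $w$ and so belongs to $z$. The case of $/$ is symmetric. The modalities are handled in the same way along a single $Q$-edge. When $Q$ is transitive, $Q(w,u)$ also transfers the truth of $\Diamond A$ and of $\Box^\downarrow A$ from $u$ to $w$, so the argument extends along the transitive closure.

Thus $\mf M'$ satisfies $\Phi$ and is a $T$-model, and all sequents derivable from $\Phi$ are true in it. Conversely, induction on $\Gamma$ shows that $u\in\sem\Gamma$ in $\mf M$ implies $\bar u\in\sem\Gamma$ in $\mf M'$. So if $\Gamma\Imp C$ is true in $\mf M'$, it is true in $\mf M$, and hence derivable.

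Finally, $\mf M'$ contains the states and relations of every $T$-model, since $\bar x=x$ in those models. It is therefore the largest $T$-model, and exhaustive search finds it. There are $2^{2^{O(N)}}$ candidates, and each is checked in time $2^{O(N)}$. \qed
\end{proof}

\begin{thm}\label{thm:main}
For every $\LL\in\mc C$, the emptiness problem in $\LL$ is 2EXPTIME-complete. For grammars of size at most $N$, the worst-case size of a smallest equivalent context-free grammar is $2^{2^{\Theta(N)}}$. Among those with nonempty language, the worst-case length of a shortest word is $2^{2^{2^{\Theta(N)}}}$. These statements hold both with and without assumptions.
\end{thm}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, take the model of Lemma~\ref{lem:filt}. Introduce a start symbol and a nonterminal $[X]$ for every $X\subseteq W'$, with the rules
\begin{gather*}
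[X\cdot Y]\to[X]\,[Y],\qquad [\sem A]\to\sigma\quad(A\in I(\sigma)),\\
\mathrm{start}\to[X]\quad(X\subseteq\sem S).
\end{gather*}
In the modal case add $[\Diamond X]\to[X]$. By induction, $[X]$ generates a word iff some tree $\Gamma$ of types for that word has $\sem\Gamma=X$. By Lemma~\ref{lem:filt}, this context-free grammar is equivalent to $G$. It is constructed in time $2^{2^{O(N)}}$. Its emptiness can be tested in time polynomial in its size, and a shortest word is at most exponential in its size. \qed
\end{proof}

\section{Some Fragments of $\DFNL$}

The type $A$ of Section~2 uses both additives. We show that disjunction is the one responsible for the second exponential. If the product is available, conjunction and distribution can be dropped, at the cost of more letters and deeper types. Let $\mathsf{NL}(\cdot,\bs,\vee)$ be the calculus with the identity axiom, (Cut) and the rules for these three connectives.

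Let $\mc A$ be an automaton. Add a new bit for each subformula of $\delta_0,\dots,\delta_r,\varphi$, recording its value and constrained only as a part of $\bar z$. This puts all these formulae into conjunctive normal form, with linear growth and without changing the rejected trees. The falsity of a clause is then described by patterns in $\{0,1,?\}^m$, where $?$ matches both bits. Let $\Pi_0$ and $\Pi$ list the patterns that falsify a clause of $\delta_0$ and of $\varphi$, respectively. For $a\ge1$, let $\Pi_a$ list the triples of patterns that falsify a clause of $\delta_a$. Each list has one entry for each non-tautological clause.

Take variables $p_0,p_1,c,d,o,s,l_0,\dots,l_r$, and put $p_?=p_0\vee p_1$. For a pattern $\alpha$, write $X^\alpha=(\cdots(X\cdot p_{\alpha_1})\cdots)\cdot p_{\alpha_m}$. Write $X^?$ when $\alpha$ consists of question marks only. Define
\begin{gather*}
C'=c\bs s,\qquad D'=d\bs o,\qquad J=s\cdot D',\\
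O=l_0\vee\bigvee_{a=1}^r o\cdot(o\cdot l_a),\qquad P(\alpha)=(O^\alpha\cdot C')\cdot D'.
\end{gather*}
Let $F'$ be the disjunction of the formulae $l_0^\gamma$ for $\gamma\in\Pi_0$ and, for $1\le a\le r$, the formulae
\[
(J\cdot(o\cdot l_a))^?,\qquad(o\cdot(J\cdot l_a))^?,\qquad
(P(\alpha)\cdot(P(\beta)\cdot l_a))^\gamma\quad((\alpha,\beta,\gamma)\in\Pi_a).
\]
Put
\[
C=(c\vee F')\bs s,\qquad D=(d\vee(O^?\cdot C'))\bs o,\qquad S'=J\vee\bigvee_{\gamma\in\Pi}P(\gamma).
\]
The grammar $G'_{\mc A}$ has one letter for each of the types $l_0,\dots,l_r,p_?,C,D$. Its designated formula is $S'$, and it has no assumptions.

Define the \emph{head} $H(t)$, the \emph{body} $B(t)$ and the \emph{block} $t^\sharp$ of an $r$-tree by
\begin{align*}
H(0)&=l_0,&H(a(t_0,t_1))&=t_0^\sharp\circ(t_1^\sharp\circ l_a),\\
B(t)&=(\cdots(H(t)\circ p_?)\cdots)\circ p_?,&t^\sharp&=(B(t)\circ C)\circ D,
\end{align*}
with $m$ displayed copies of $p_?$ in $B(t)$. Choosing $p_0$ or $p_1$ at every leaf $p_?$ of $t^\sharp$ amounts to choosing a marking of $t$.

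\begin{lem}\label{lem:or}
Let $\mathsf{NL}(\cdot,\bs,\vee)\subseteq\LL\subseteq\Lmax$. Then $G'_{\mc A}$ accepts some word over $\LL$ iff $\mc A$ rejects some tree.
\end{lem}
\begin{proof}
Suppose that $t$ is rejected. By $(\vee\mathrm L)$, it suffices to derive $t^\sharp\Imp S'$ after the leaves $p_?$ have been replaced according to an arbitrary marking. Note that $C\Imp C'$ and $D\Imp D'$ are derivable. We show by induction that a marked block derives
\begin{itemize}
\item $o$;
\item $P(\alpha)$, for every $\alpha$ matching its root vector;
\item $J$, if it has a faulty node.
\end{itemize}
By the inductive hypothesis the head derives $O$. So the body derives $O^\alpha$ and $O^?$, which gives the first two claims. If some node is faulty, the body derives a disjunct of $F'$. This is a disjunct containing $J$ if the fault is below the root, and one given by $\Pi_0$ or $\Pi_a$ if it is at the root. Hence $B(t)\circ C$ derives $s$, and the block derives $J$. Since no marking of $t$ is accepting, we obtain $S'$ in every case.

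Conversely, suppose $\vdash_{\Lmax}\Gamma\Imp S'$ for a tree $\Gamma$ of lexical types. As before, erase brackets and compare subtrees up to exchange. Heads, bodies and blocks can be read in only one way. Indeed, each node on the way from the root of a block to its head, the head excluded, has exactly one child that is a leaf $p_?$, $C$ or $D$. Also, $t_1^\sharp\circ l_a$ differs from a block by having a child $l_a$.

Extend $\mf F(\Gamma)$ by three states $\hat c,\hat d,\hat0$, with the usual triples involving $e$ and with $\le$ and $Q$ still the identity. Add $(\hat0,\hat c,y)$ and $(\hat0,y,\hat c)$ for every state $y$ other than $e$ and the $C$-leaves. Add $(\hat0,\hat d,y)$ and $(\hat0,y,\hat d)$ for every state $y$ other than $e$ and the $D$-leaves. Conditions (M1)--(M4) for $\Lmax$ still hold.

Make $c$ true only at $\hat c$, $d$ only at $\hat d$, and $l_a$ only at the leaves $l_a$. Divide the leaves $p_?$ arbitrarily into two sets $V(p_0)$ and $V(p_1)$. Make $o$ true exactly at the roots of blocks. Make $s$ true exactly at the roots of subtrees $B(t)\circ C$ whose marking has a faulty node.

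The new triples, together with $(\hat c,\hat c,e)$ and $(\hat d,\hat d,e)$, ensure that $C'$ holds exactly at the $C$-leaves and $D'$ exactly at the $D$-leaves. Every formula built from variables, $C'$ and $D'$ by $\cdot$ and $\vee$ is therefore false at $e$. A product of two such formulae is false at $\hat c$ and $\hat d$. It holds at a node of $\Gamma$ iff its factors hold at the two children, in some order. Consequently, among the nodes of $\Gamma$,
\begin{itemize}
\item $O$ holds exactly at the heads;
\item $O^\alpha$ and $P(\alpha)$ hold exactly at the bodies and blocks, respectively, whose root vector matches $\alpha$;
\item $J$ and $F'$ hold exactly at the blocks and bodies, respectively, that have a faulty node.
\end{itemize}
A $C$-leaf combines only with its sibling, $e$ and $\hat d$. The last two falsify $c\vee F'$. If the sibling satisfies it, then the parent satisfies $s$. So the leaf satisfies $C$. In the same way every $D$-leaf satisfies $D$, and the remaining leaves satisfy their types by definition.

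By soundness, the root satisfies $S'$. Hence $\Gamma$ is a block $t^\sharp$, and the chosen marking of $t$ is not accepting. The marking was arbitrary, so $t$ is rejected. \qed
\end{proof}

\begin{thm}
If $\mathsf{NL}(\cdot,\bs,\vee)\subseteq\LL\subseteq\Lmax$, the emptiness problem in $\LL$ is 2EXPTIME-hard for grammars without assumptions that use only $\cdot,\bs,\vee$. For $\LL\in\mc C$ it is 2EXPTIME-complete.
\end{thm}
\begin{proof}
The grammar $G'_{\mc A}$ is computable from $\mc A$ in polynomial time. Combine Lemmas~\ref{lem:correct}, \ref{lem:aut} and \ref{lem:or} with Theorem~\ref{thm:main}. \qed
\end{proof}

Without disjunction, a formula tree is described by one subset of $T$ instead of a family of subsets. This is the idea behind the conjunctive interpolants of \cite{Far}. The lower bound below uses conjunction to intersect languages, as in \cite{Kan}.

\begin{thm}
For grammars in which $\vee$ does not occur, the emptiness problem in $\DFNL$ is EXPTIME-complete, with or without assumptions. Such a grammar of size $N$ has an equivalent context-free grammar of size $2^{O(N)}$.
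\end{thm}
\begin{proof}
Let $T$ be as in Section~3, and let derivability mean derivability from $\Phi$ in $\DFNL$. Call $X\subseteq T$ \emph{closed} if it is empty or contains every $C\in T$ derivable from $\bigwedge X$. Let $h(A)$ be the set of $C\in T$ derivable from $A$. For closed $X,Y$, let $X\odot Y$ be the set of $C\in T$ derivable from $\bigwedge X\circ\bigwedge Y$, or $\emptyset$ if $X$ or $Y$ is empty. All these sets are closed.

Consider the model whose states are the closed sets, with the identity order, $V(p)=\{X\mid p\in X\}$, and $R(Z,X,Y)$ iff $X\odot Y\subseteq Z$. By induction, $C\in T$ holds at $X$ iff $C\in X$. Indeed, if $A\cdot B\in Z$, then $R(Z,h(A),h(B))$. If $A\bs B$ holds at $Y$, then $B\in h(A)\odot Y$, so $Y\ne\emptyset$ and $A\bs B\in Y$ by $(\bs\mathrm R)$. The converse implications follow from $(\cdot\mathrm R)$ and $(\bs\mathrm L)$. The case of $/$ is symmetric, and that of $\wedge$ follows from closedness. In particular, the model satisfies $\Phi$.

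Put $h(\Gamma\circ\Delta)=h(\Gamma)\odot h(\Delta)$. By induction, $h(\Gamma)\in\sem\Gamma$ and $\Gamma$ derives every member of $h(\Gamma)$. So $\Gamma\Imp S$ is derivable iff $S\in h(\Gamma)$. As in Theorem~\ref{thm:main}, the closed sets serve as the nonterminals of an equivalent context-free grammar of size $2^{O(N)}$.

The rules of this grammar are found by exponentially many derivability tests of polynomial size. Replacing the order of a $\DFNL$-model by the identity gives a $\BFNL$-model with the same truth sets. So by Lemma~\ref{lem:compl} the tests may be made in $\BDFNL$, whose consequence relation is in EXPTIME \cite{SvA}. This proves the upper bounds.

For hardness, take an alternating polynomial-space machine, so that $2^n$ in Lemma~\ref{lem:correct} is polynomial in $|w|$. The correct trees are those accepted by all of $2^n+1$ ordinary top-down tree automata of polynomial size. One checks (P1) and (P3) on all paths. Each of the others checks (P2) on all paths for one residue of $j$ modulo $2^n$, storing the depth modulo $2^n$ and at most three letters.

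Regard the states of these automata as distinct variables. Let $A$ be the conjunction of (A1), the formulae $k_0\bs(k_1\bs q)$ for the states $q$ allowed at leaves, and the formulae $[q_0,q_1,q]_a$ for the transitions from $q$ to $(q_0,q_1)$ on label $a$. Let $S$ be the conjunction of the initial states. By induction, $\code t\Imp q$ is derivable whenever $t$ is accepted from $q$. Conversely, argue as in Lemma~\ref{lem:sound}, making $q$ true exactly at the main nodes whose tree is accepted from $q$. Thus the one-letter grammar with type $A$ and designated formula $S$ accepts a word iff a correct tree exists. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{BRV} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

\bibitem{Bus05} Buszkowski, W.: Lambek calculus with nonlogical axioms. In: Language and Grammar: Studies in Mathematical Linguistics and Natural Language, pp. 77--93. CSLI (2005)

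\bibitem{Bus11} Buszkowski, W.: Interpolation and FEP for logics of residuated algebras. Logic Journal of the IGPL 19, 437--454 (2011)

\bibitem{BF} Buszkowski, W., Farulewski, M.: Nonassociative Lambek calculus with additives and context-free languages. In: Languages: From Formal to Natural. LNCS 5533, pp. 45--58. Springer (2009)

\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. Journal of the ACM 28, 114--133 (1981)

\bibitem{Far} Farulewski, M.: Finite embeddability property for residuated groupoids. Reports on Mathematical Logic 43, 25--42 (2008)

\bibitem{GLW} Ghilardi, S., Lutz, C., Wolter, F.: Did I damage my ontology? A case for conservative extensions in description logics. In: KR 2006, pp. 187--197. AAAI Press (2006)

\bibitem{Kan} Kanazawa, M.: The Lambek calculus enriched with additional connectives. Journal of Logic, Language and Information 1, 141--171 (1992)

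\bibitem{KO} Kuznetsov, S.L., Okhotin, A.: Conjunctive categorial grammars and Lambek grammars with additives. arXiv:2405.16662 (2024)

\bibitem{Lam} Lambek, J.: On the calculus of syntactic types. In: Structure of Language and Its Mathematical Aspects, pp. 166--178. AMS (1961)

\bibitem{Lin} Lin, Z.: Distributive full nonassociative Lambek calculus with S4-modalities is context-free. In: LACL 2012. LNCS 7351. Springer (2012)

\bibitem{LM} Lin, Z., Ma, M.: The computational complexity of decision problem in additive extensions of nonassociative Lambek calculus. arXiv:1403.3157 (2014)

\bibitem{MS} Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular expressions with squaring requires exponential space. In: 13th Annual Symposium on Switching and Automata Theory, pp. 125--129. IEEE (1972)

\bibitem{Pla} P{\l}aczek, P.: Complexity of nonassociative Lambek calculus with classical logic. arXiv:2501.00493

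\bibitem{Res} Restall, G.: An Introduction to Substructural Logics. Routledge (2000)

\bibitem{Sei} Seidl, H.: Deciding equivalence of finite tree automata. SIAM Journal on Computing 19, 424--437 (1990)

\bibitem{SvA} Shkatov, D., Van Alten, C.J.: Complexity of the universal theory of bounded residuated distributive lattice-ordered groupoids. Algebra Universalis 80(3) (2019). arXiv:1910.05556

\end{thebibliography}
\end{document}
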